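# A SHORT PROOF OF THE FINITE-STATE APPROXIMATION THEOREMS FOR CONTINUOUS-TIME MARKOV DECISION PROCESSES WITH CONSTRAINED AVERAGE CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let finite-state continuous-time Markov decision processes $\mathcal M_n$ converge to a denumerable model $\mathcal M_\infty$ whose rates, rewards and costs may be unbounded. Under uniform drift and growth conditions, continuity-compactness, irreducibility and a Slater condition, Zhang and Xiong proved that the constrained average optimal values converge and that limits of stationary optimal policies are optimal. This paper gives a short, self-contained proof of both theorems. A compactness lemma allows each optimal value to be estimated from both sides by a single concave function of one real variable. The proof uses no Lagrange multipliers, optimality equations, minimax theorem or ergodic theorem, and it needs irreducibility only for $\mathcal M_\infty$.

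**Keywords** continuous-time Markov decision processes; constrained average criteria; finite-state approximation; occupation measures

**2000 Mathematics Subject Classification** 90C40; 60J27

## 1 Introduction

Controlled queues and population systems often lead to constrained Markov decision processes with infinitely many states; see [2, 5, 12]. Computations are carried out on finite models, so one needs to know whether their solutions approach those of the original problem.

In discrete time, Altman [1] established finite approximations for denumerable constrained models under discounted and average criteria. Alvarez-Mena and Hernández-Lerma [3] treated convergent sequences of discounted models, and Saldi [14] treated compact state spaces.

In continuous time, convergence of unconstrained models is studied in [12], and Guo and Zhang [8] handled constrained discounted models by means of occupation measures. The constrained average case is due to Zhang and Xiong [16, Theorems 4.1 and 4.2]. They construct Lagrange multipliers for each model, bound them uniformly, and apply the average optimality equation and a minimax theorem. They also draw on [5, 7, 12] for exponential ergodicity, the sufficiency of stationary policies, and the continuity and uniform convergence of average rewards.

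In this paper we prove the two theorems of [16] without quoting any of these results. Our hypotheses are a uniform drift condition with growth bounds, continuity-compactness, convergence of the data, and irreducibility and a Slater condition for $\mathcal M_\infty$. All of them are assumed in [16]. First, we show that limits of almost balanced state-action measures are balanced. This one lemma handles both the limit in the time horizon and the limit in the model. Next, we deduce that every policy of $\mathcal M_n$ is matched or bettered, up to an error $\varepsilon_n\to0$, by a stationary policy of $\mathcal M_\infty$. Finally, let $F(x)$ be the optimal value of $\mathcal M_\infty$ when all constraints are relaxed by $x$. We obtain, for large $n$,

$$F(-\delta_n)-\varepsilon_n\le J_n^*\le F(\delta_n)+\varepsilon_n,\qquad \delta_n\to0,$$

where $J_n^*$ is the optimal value of $\mathcal M_n$. Since $F$ is concave and finite near $0$, the values converge.

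The individual ideas are classical, and the contribution is the short route through them. Taking limits of time averages is the convex analytic method of [2, 4]. That tightness and uniqueness yield convergence of stationary distributions is known from [15]; see [9, Theorem 1] for a Lyapunov version that allows reducible truncations. The use of convexity and a Slater condition to control perturbed constraints is standard; see [2, 13]. A version of $F$ in several variables appears in [16], where it serves to produce the multipliers.

Section 2 describes the models. Section 3 contains the remaining assumptions and four lemmas, and Section 4 proves the two theorems.

## 2 The Models

**Notation** Put $\overline{\mathbb N}:=\{1,2,\dots\}\cup\{\infty\}$, $S=S_\infty:=\{0,1,\dots\}$, and $S_n:=\{0,\dots,n\}$ for finite $n$. For a Polish space $X$, the set $\mathcal P(X)$ of probability measures carries the weak topology. We write $\mu(f):=\int f\,d\mu$.

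Consider the models

$$\mathcal M_n:=\big\{S_n,\ (A(i),i\in S_n),\ q_n(\cdot|i,a),\ c_n^0,\ (c_n^l,d_n^l,1\le l\le p),\ \gamma_n\big\},\qquad n\in\overline{\mathbb N}.$$

Each action set $A(i)$ is a nonempty Borel subset of a Polish space, and $K_n:=\{(i,a):i\in S_n,\ a\in A(i)\}$. The measurable transition rates satisfy $q_n(j|i,a)\ge0$ for $j\ne i$ and $\sum_jq_n(j|i,a)=0$. The reward is $c_n^0$ (called $r_n$ in [16]), the costs $c_n^l$ have bounds $d_n^l$, and $\gamma_n$ is the initial distribution. We extend $q_n$ and $c_n^l$ by zero to states outside $S_n$.

A *randomized Markov policy* is a measurable kernel $\pi_t(da|i)$, concentrated on $A(i)$. These policies form the set $\Pi_n$. A policy is *stationary* if it does not depend on $t$. Let

$$\Phi:=\prod_{i\in S}\mathcal P(A(i))$$

have the product topology. Every $\varphi\in\Phi$ is, by restriction, a stationary policy of every $\mathcal M_n$, and all stationary policies arise in this way. We abbreviate $f(i,\varphi):=\int f(i,a)\varphi(da|i)$, and likewise $f(i,\pi_t)$.

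Given $n$ and $\pi\in\Pi_n$, the state process $\xi_t$ has jump times $\sigma_k$ and is sent to a cemetery at $\sigma_\infty:=\lim\sigma_k$. Its law $P=P^\pi_{\gamma_n,n}$ is defined by $\xi_0\sim\gamma_n$ and the requirement that

$$E\sum_{k\ge1:\,\sigma_k<\infty}H(\sigma_k,\xi_{\sigma_k})=E\int_0^{\sigma_\infty}\sum_{j\ne\xi_{t-}}H(t,j)\,q_n(j|\xi_{t-},\pi_t)\,dt \tag{2.1}$$

for all predictable $H\ge0$; see [10, Theorem 4.27] or [6, Section 2].

**Assumption 2.1** There are a nondecreasing function $w\ge1$ on $S$ and constants $\rho,\kappa,L>0$ such that, for all $n\in\overline{\mathbb N}$ and $(i,a)\in K_n$:

(a) $\lim_{j\to\infty}w(j)=\infty$;

(b) $\sum_jq_n(j|i,a)w^2(j)\le-\rho w^2(i)+\kappa$;

(c) $|q_n(i|i,a)|\le Lw(i)$;

(d) $\gamma_n(w^2)<\infty$.

The average criteria are

$$J_n^0(\pi):=\liminf_{T\to\infty}\frac1TE\int_0^Tc_n^0(\xi_t,\pi_t)\,dt,\qquad J_n^l(\pi):=\limsup_{T\to\infty}\frac1TE\int_0^Tc_n^l(\xi_t,\pi_t)\,dt\quad(1\le l\le p).$$

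They are finite by Assumption 3.1(c) and Lemma 3.1 below. Put

$$U_n:=\{\pi\in\Pi_n:J_n^l(\pi)\le d_n^l,\ 1\le l\le p\},\qquad J_n^*:=\sup_{\pi\in U_n}J_n^0(\pi).$$

**Definition 2.1** (i) A policy $\pi\in U_n$ is *optimal* for $\mathcal M_n$ if $J_n^0(\pi)=J_n^*$.

(ii) Stationary policies $\varphi_n$ of $\mathcal M_n$ *converge* to $\varphi\in\Phi$ if $\varphi_n(\cdot|i)\to\varphi(\cdot|i)$ weakly for every $i\in S$.

## 3 Preliminary Results

**Assumption 3.1** For all $n\in\overline{\mathbb N}$, $i,j\in S$ and $0\le l\le p$:

(a) $A(i)$ is compact;

(b) $q_n(j|i,\cdot)$ and $c_n^l(i,\cdot)$ are continuous on $A(i)$;

(c) $|c_n^l(i,\cdot)|\le Mw(i)$, with one constant $M$.

**Assumption 3.2** As $n\to\infty$, for all $i,j\in S$:

(a) $q_n(j|i,\cdot)\to q_\infty(j|i,\cdot)$ uniformly on $A(i)$;

(b) $c_n^l(i,\cdot)\to c_\infty^l(i,\cdot)$ uniformly on $A(i)$, for $0\le l\le p$;

(c) $d_n^l\to d_\infty^l$ for $1\le l\le p$.

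**Assumption 3.3** For each $\varphi\in\Phi$, the chain on $S$ with rates $q_\infty(j|i,\varphi)$ is irreducible.

**Assumption 3.4** (Slater condition) Some $\tilde\pi\in\Pi_\infty$ satisfies

$$\theta:=\min_{1\le l\le p}\{d_\infty^l-J_\infty^l(\tilde\pi)\}>0.$$

**Remark 3.1** Each assumption is implied by the one with the same number in [16]. We omit three conditions imposed there: the drift inequality for $w^{2+\eta}$, the continuity of $\sum_jw(j)q_n(j|i,\cdot)$, and the irreducibility of the finite models.

For a measure $\nu$ on $S$ and $\varphi\in\Phi$, let $(\nu\circ\varphi)(i,da):=\nu(i)\varphi(da|i)$. Every $\mu\in\mathcal P(K_\infty)$ has this form: take $\nu(i)=\mu(i,A(i))$ and normalize $\mu(i,\cdot)$, choosing $\varphi(\cdot|i)$ arbitrarily when $\nu(i)=0$. The *balanced measures* of $\mathcal M_n$ form the convex set

$$\Lambda_n:=\big\{\mu\in\mathcal P(K_n):\ \mu(w^2)\le\kappa/\rho,\ \ \mu(q_n(j|\cdot))=0\ \text{for all } j\in S\big\}.$$

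For $\pi\in\Pi_n$ and $T>0$, define the time average

$$\mu_T^{n,\pi}(i,da):=\frac1T\int_0^TP(\xi_t=i)\,\pi_t(da|i)\,dt.$$

Then $J_n^0(\pi)=\liminf_T\mu_T^{n,\pi}(c_n^0)$, and $J_n^l(\pi)=\limsup_T\mu_T^{n,\pi}(c_n^l)$ for $l\ge1$. A standard computation (compare [6, Theorem 3.1]) shows that time averages are almost balanced.

**Lemma 3.1** *Under Assumption 2.1, $\mu_T^{n,\pi}\in\mathcal P(K_n)$ and*

$$\mu_T^{n,\pi}(w^2)\le\frac\kappa\rho+\frac{\gamma_n(w^2)}{\rho T},\qquad \big|\mu_T^{n,\pi}(q_n(j|\cdot))\big|\le\frac1T\quad(j\in S). \tag{3.1}$$

**Proof** Let $\tau_m$ be the exit time from $\{0,\dots,m\}$. Before $\tau_m$ the jump rate is at most $Lw(m)$, so almost surely there are finitely many jumps up to $T\wedge\tau_m$. Let $u$ be $w^2$ or $I_{\{j\}}$. By Assumption 2.1(b)-(c), $\sum_y|q_n(y|i,a)|u(y)$ is bounded over $i\le m$ and $a\in A(i)$. Summing the jumps of $u(\xi_t)$ by (2.1) therefore gives Dynkin's formula

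$$E\,u(\xi_{T\wedge\tau_m})-\gamma_n(u)=E\int_0^{T\wedge\tau_m}\sum_yq_n(y|\xi_t,\pi_t)u(y)\,dt. \tag{3.2}$$

With $u=w^2$, this yields

$$w^2(m)P(\tau_m\le T)+\rho E\int_0^{T\wedge\tau_m}w^2(\xi_t)\,dt\le\gamma_n(w^2)+\kappa T.$$

Hence $\tau_m\uparrow\infty$ almost surely, there is no explosion, and the first bound follows by monotone convergence. With $u=I_{\{j\}}$, the left side of (3.2) lies in $[-1,1]$. Since $|q_n(j|\cdot)|\le Lw^2$, dominated convergence gives the second bound. $\square$

**Lemma 3.2** *Let Assumptions 2.1, 3.1 and 3.2 hold.*

(i) *Let $n_k\to n$ in $\overline{\mathbb N}$, and let $\mu_k=\nu_k\circ\varphi_k\in\mathcal P(K_{n_k})$ satisfy*

$$\limsup_k\mu_k(w^2)\le\kappa/\rho,\qquad \mu_k(q_{n_k}(j|\cdot))\to0\quad(j\in S).$$

*Then there is $\mu=\nu\circ\varphi\in\Lambda_n$ such that, along a subsequence, $\varphi_k\to\varphi$ and $\mu_k(c_{n_k}^l)\to\mu(c_n^l)$ for all $0\le l\le p$.*

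(ii) *Let $n\in\overline{\mathbb N}$, $\pi\in\Pi_n$ and $T_k\to\infty$. Then there is $\mu=\nu\circ\varphi\in\Lambda_n$ such that, along a subsequence, $\mu_{T_k}^{n,\pi}(c_n^l)\to\mu(c_n^l)$ for all $0\le l\le p$. If $\pi\in\Phi$, one can take $\varphi=\pi$.*

**Proof** (i) The space $[0,1]^S\times\Phi$ is compact and metrizable. So we may assume that $\nu_k\to\nu$ pointwise, $\varphi_k\to\varphi$ and $\sup_k\mu_k(w^2)<\infty$. The measure $\mu:=\nu\circ\varphi$ is concentrated on $K_n$, and $\mu(w^2)\le\kappa/\rho$ by Fatou's lemma.

Let $(f_n)$ be any of the families $1$, $q_n(j|\cdot)$, $c_n^l$. Then $|f_n|\le Cw$ with $C:=\max\{1,L,M\}$. For fixed $i$, the functions $f_{n_k}(i,\cdot)$ converge uniformly to the bounded continuous function $f_n(i,\cdot)$, so

$$\nu_k(i)f_{n_k}(i,\varphi_k)\to\nu(i)f_n(i,\varphi).$$

The tails of the sums over $i$ are uniformly small, because

$$\sum_{i>m}\nu_k(i)|f_{n_k}(i,\varphi_k)|\le\frac{C\mu_k(w^2)}{w(m)},$$

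and the same bound holds for $\mu$. Thus $\mu_k(f_{n_k})\to\mu(f_n)$. The first two families show that $\mu\in\Lambda_n$, and the third gives the required limits.

(ii) By (3.1), part (i) applies with $n_k=n$ and $\mu_k=\mu_{T_k}^{n,\pi}$. If $\pi\in\Phi$, then $\mu_k=\nu_k\circ\pi$, so we may take $\varphi_k=\pi$. $\square$

The next fact is classical (see [11, Section 2]), and it has a short direct proof.

**Lemma 3.3** *Under Assumptions 2.1 and 3.1-3.3, for each $\varphi\in\Phi$ there is exactly one $\nu$ with $\nu\circ\varphi\in\Lambda_\infty$.*

**Proof** Existence follows from Lemma 3.2(ii). Let $h$ be the difference of two solutions, $D:=\{i:h(i)>0\}$, and $Q(i,G):=\sum_{j\in G}q_\infty(j|i,\varphi)$. Sum the equations $\sum_ih(i)q_\infty(j|i,\varphi)=0$ over $j\in D$. The double series converges absolutely, since $\sum_i|h(i)|w(i)<\infty$. As $Q(i,D)=-Q(i,D^c)$, we obtain

$$\sum_{i\in D}h(i)Q(i,D^c)=\sum_{i\notin D}h(i)Q(i,D)\le0.$$

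So no state of $D$ can jump out of $D$, and irreducibility forces $D=\emptyset$ or $D=S$. Since $\sum_ih(i)=0$, it follows that $D=\emptyset$ and $h=0$. $\square$

With this $\nu$, put $g^l(\varphi):=(\nu\circ\varphi)(c_\infty^l)$. For $n\in\overline{\mathbb N}$ define

$$\varepsilon_n:=\sup\big\{|(\nu\circ\varphi)(c_n^l)-g^l(\varphi)|:\ \nu\circ\varphi\in\Lambda_n,\ 0\le l\le p\big\}, \tag{3.3}$$

where the supremum runs over $l$ and the pairs $(\nu,\varphi)$. Note that $\varepsilon_\infty=0$.

**Lemma 3.4** *Let Assumptions 2.1 and 3.1-3.3 hold.*

(i) *Each $g^l$ is continuous on $\Phi$, and $\varepsilon_n\to0$.*

(ii) *$|J_n^l(\varphi)-g^l(\varphi)|\le\varepsilon_n$ for all $n\in\overline{\mathbb N}$, $\varphi\in\Phi$ and $0\le l\le p$.*

(iii) *For each $n\in\overline{\mathbb N}$ and $\pi\in\Pi_n$ there is $\varphi\in\Phi$ with*

$$g^0(\varphi)\ge J_n^0(\pi)-\varepsilon_n,\qquad g^l(\varphi)\le J_n^l(\pi)+\varepsilon_n\quad(1\le l\le p).$$

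**Proof** (i) Suppose that $n_k\to\infty$ in $\overline{\mathbb N}$, $\nu_k\circ\varphi_k\in\Lambda_{n_k}$ and $\varphi_k\to\varphi$. Lemmas 3.2(i) and 3.3, applied to arbitrary subsequences, give

$$(\nu_k\circ\varphi_k)(c_{n_k}^l)\to g^l(\varphi).$$

The case $n_k\equiv\infty$ says that $g^l$ is continuous. If $\varepsilon_n\not\to0$, then by compactness of $\Phi$ there are such a sequence and an index $l$ for which $|(\nu_k\circ\varphi_k)(c_{n_k}^l)-g^l(\varphi_k)|$ stays away from zero. This is impossible, since both terms tend to $g^l(\varphi)$.

(ii) Choose $T_k\to\infty$ with $\mu_{T_k}^{n,\varphi}(c_n^l)\to J_n^l(\varphi)$. By Lemma 3.2(ii), $J_n^l(\varphi)=(\nu\circ\varphi)(c_n^l)$ for some $\nu\circ\varphi\in\Lambda_n$. Now use (3.3).

(iii) Take $\mu=\nu\circ\varphi$ from Lemma 3.2(ii) with $T_k=k$. A subsequential limit lies between the lower and upper limits, so $\mu(c_n^0)\ge J_n^0(\pi)$ and $\mu(c_n^l)\le J_n^l(\pi)$ for $l\ge1$. Use (3.3) again. $\square$

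## 4 The Main Results

Put

$$B:=\sup_{\varphi\in\Phi}|g^0(\varphi)|\le M\kappa/\rho,\qquad \delta_n:=\varepsilon_n+\max_{1\le l\le p}|d_n^l-d_\infty^l|.$$

**Theorem 4.1** *Under Assumptions 2.1 and 3.1-3.4, $\lim_{n\to\infty}J_n^*=J_\infty^*$. More precisely, $\delta_n\to0$, and whenever $\delta_n\le\theta$ the set $U_n$ is nonempty and*

$$|J_n^*-J_\infty^*|\le\varepsilon_n+\frac{2B}{\theta}\,\delta_n. \tag{4.1}$$

**Proof** Lemma 3.4(i) and Assumption 3.2(c) give $\delta_n\to0$. For $x\ge-\theta$, define

$$\begin{aligned}F(x)&:=\sup\{g^0(\varphi):\ \varphi\in\Phi,\ g^l(\varphi)\le d_\infty^l+x,\ 1\le l\le p\}\\&\phantom{:}=\sup\{\mu(c_\infty^0):\ \mu\in\Lambda_\infty,\ \mu(c_\infty^l)\le d_\infty^l+x,\ 1\le l\le p\}.\end{aligned}$$

These sets are nonempty by Lemma 3.4(iii) applied to $\tilde\pi$, so $|F|\le B$. The function $F$ is nondecreasing, and it is concave because $\Lambda_\infty$ is convex. Hence, for $0\le x\le\theta$,

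$$0\le F(x)-F(0)\le F(0)-F(-x)\le\frac x\theta\big(F(0)-F(-\theta)\big)\le\frac{2B}\theta x. \tag{4.2}$$

Let $n\in\overline{\mathbb N}$ satisfy $\delta_n\le\theta$. If $\varphi$ meets the constraints defining $F(-\delta_n)$, then Lemma 3.4(ii) shows that $\varphi\in U_n$ and $J_n^0(\varphi)\ge g^0(\varphi)-\varepsilon_n$. If $\pi\in U_n$, then Lemma 3.4(iii) provides a $\varphi$ that meets the constraints defining $F(\delta_n)$ and has $J_n^0(\pi)\le g^0(\varphi)+\varepsilon_n$. Therefore $U_n\ne\emptyset$ and

$$F(-\delta_n)-\varepsilon_n\le J_n^*\le F(\delta_n)+\varepsilon_n. \tag{4.3}$$

For $n=\infty$ this reads $J_\infty^*=F(0)$. Now (4.2) and (4.3) give (4.1). $\square$

**Remark 4.1** If the finite models are also irreducible, as in [16], then the proof of Lemma 3.3 applies to them, and $\varepsilon_n=\max_l\sup_{\varphi\in\Phi}|J_n^l(\varphi)-J_\infty^l(\varphi)|$. This is the quantity $\epsilon_1(n)$ of [16]. Thus (4.1) also recovers the error estimate obtained in the proof of [16, Theorem 4.1], with $\theta$ in place of the smaller denominator $\theta-\delta$ used there.

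**Theorem 4.2** *Let Assumptions 2.1 and 3.1-3.4 hold. Suppose that $\varphi_n^*$ is a stationary optimal policy of $\mathcal M_n$ for all large $n$, and that $\varphi_n^*$ converges to $\varphi_\infty\in\Phi$. Then $\varphi_\infty$ is optimal for $\mathcal M_\infty$.*

**Proof** Extend $\varphi_n^*$ by $\varphi_\infty(\cdot|i)$ for $i>n$, so that $\varphi_n^*\to\varphi_\infty$ in $\Phi$. By Lemma 3.4(i)-(ii), $J_\infty^l(\varphi_\infty)=g^l(\varphi_\infty)$ and

$$|J_n^l(\varphi_n^*)-J_\infty^l(\varphi_\infty)|\le\varepsilon_n+|g^l(\varphi_n^*)-g^l(\varphi_\infty)|\to0\qquad(0\le l\le p).$$

For $l\ge1$ this gives $J_\infty^l(\varphi_\infty)\le\lim_nd_n^l=d_\infty^l$, so $\varphi_\infty\in U_\infty$. For $l=0$, together with Theorem 4.1, it gives $J_\infty^0(\varphi_\infty)=\lim_nJ_n^*=J_\infty^*$. $\square$
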